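\documentclass[10pt,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{On the Griesmer bound for codes with few nonlinear coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A systematic code whose check symbols are all linear satisfies the Griesmer bound, while a general systematic code need not.
We ask how many check symbols must be nonlinear before the bound can fail.
Over every finite field $\FF_q$, three are not enough and seven are.
The exact number is seven for $q=2$, four when $q\ge 9$ is a square, and five when $q$ is a sufficiently large non-square.
If $q$ is large with respect to $t$, the most by which $t$ nonlinear check symbols can bring the length below the bound is $t-2\sqrt t+O(t^{3/8})$.
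The same method shows that, for prime powers $q\ge 360$, the smallest distance at which the bound fails is $q^2+1$.
\end{abstract}

\section{Introduction}

Throughout, $q$ is a prime power and $\dd(x,y)$ is the Hamming distance. An $(n,M,d)_q$-code is a set of $M$ vectors of $\FF_q^n$ with minimum distance $d$. We put $[t]=\{1,\ldots,t\}$ and $\theta_k=(q^k-1)/(q-1)$.

\begin{definition}\label{def:syst}
An $(n,q^k,d)_q$-code is \emph{systematic} if its words are
$$(x_1,\ldots,x_k,f_{k+1}(x),\ldots,f_n(x)),\qquad x\in\FF_q^k,$$
for some maps $f_i:\FF_q^k\to\FF_q$. The coordinate $i>k$ is \emph{nonlinear} if $f_i$ is not $\FF_q$-linear.
\end{definition}

As in \cite{BGMS}, $N_q(q^k,d)$ and $S_q(k,d)$ stand for the least length of an arbitrary and of a systematic code with $q^k$ words and distance $d$. A systematic code without nonlinear coordinates is linear, and so it obeys the following result of Griesmer \cite{Gri} and of Solomon and Stiffler \cite{SS}.

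\begin{theorem}[Griesmer bound]
The length of a linear $[n,k,d]_q$-code is at least
$$g_q(k,d)=\sum_{i=0}^{k-1}\left\lceil d/q^i\right\rceil .$$
\end{theorem}

Bellini, Guerrini, Meneghetti and Sala \cite{BGMS} extended this bound to systematic codes for several families of distances, among them $d\le 2q$. Alderson \cite[Corollary 5.3]{Ald} has recently shown that it holds for every $(n,q^k,d)_q$-code with $d\le q^2$.

In the opposite direction, \cite{BGMS} contains a systematic $(34,16,18)_2$-code, although $g_2(4,18)=35$. It is obtained by appending $19$ coordinates of a Hadamard code to a linear code, and it was extended to a family in \cite{GMS}. Over non-prime fields, Kurz \cite{Kurz} constructed many additive codes which outperform the linear ones.

Alderson and G\'acs \cite{AG} proved that if one new coordinate can raise the distance of a linear code, then a linear coordinate can do so. As remarked in \cite{GMS}, a single nonlinear coordinate is therefore of no use. We know of no result on two or more. This suggests a question: \emph{how many of the maps $f_i$ must be nonlinear for the Griesmer bound to fail, and by how much can it fail with $t$ of them?}

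\begin{definition}
The \emph{gain} of an $(n,q^k,d)_q$-code is $g_q(k,d)-n$. We write $\Gamma_q(t)$ for the largest gain of a systematic code over $\FF_q$ with at most $t$ nonlinear coordinates, over all $n$, $k$ and $d$. We write $\tau_q$ for the least $t$ with $\Gamma_q(t)>0$.
\end{definition}

It is not evident that $\Gamma_q(t)$ is finite. Puncturing the nonlinear coordinates only gives $n\ge g_q(k,d-t)+t$, and $g_q(k,d)-g_q(k,d-1)$ can be as large as $k$.

In Section~\ref{sec:red} we turn the question into one about maps with $t$ coordinates which increase distances.
In Section~\ref{sec:holds} we deduce that the Griesmer bound holds if $t\le3$, if $t=4$ and $q$ is a large non-square, and if $t\le 6$ and $q=2$.
In Section~\ref{sec:weak} we prove that $\Gamma_q(t)\le t-2\sqrt t+15t^{3/8}$ when $q$ is large with respect to $t$.
Section~\ref{sec:counter} contains the counterexamples. They show that none of the three ranges for $t$ can be enlarged, and that the term $t-2\sqrt t$ is correct. They also show that Alderson's range $d\le q^2$ is best possible for $q\ge 360$.

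\section{A necessary and sufficient condition for the Griesmer bound to fail}\label{sec:red}

\begin{definition}
An \emph{expansion} of dimension $k\ge 1$, length $t$ and integer margin $\rho\ge1$ is a pair $(A,F)$. Here $A=(A_1,\ldots,A_a)$ is a list of $a\ge0$ nonzero linear forms on $\FF_q^k$, repetitions allowed, and $F=(F_1,\ldots,F_t):\FF_q^k\to\FF_q^t$ is any map such that
\begin{equation}\label{eq:exp}
\dd(F(x),F(y))\ge \dd(A(x),A(y))+\rho\qquad\text{for all }x\ne y .
\end{equation}
Its \emph{gain} is $g_q(k,\rho)+a-t$. It is \emph{simple} if $\rho=1$, and then its gain is $k+a-t$.
\end{definition}

Let $\mathcal S_s$ be a list with $s$ forms from each of the $\theta_k$ proportionality classes of nonzero linear forms on $\FF_q^k$. It defines the $s$-fold simplex code, in which distinct messages are at distance exactly $sq^{k-1}$. We also have
\begin{equation}\label{eq:shift}
g_q(k,sq^{k-1}+\rho)=s\theta_k+g_q(k,\rho).
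\end{equation}
The next construction is the puncturing of Solomon and Stiffler \cite{SS}, followed by the addition of a nonlinear block.

\begin{proposition}\label{prop:build}
Let $(A,F)$ be an expansion. Let $s$ be such that $\mathcal S_s$ contains $A$ up to scalars, and the remaining forms have rank $k$. Then there is a systematic code of dimension $k$, length $s\theta_k-a+t$ and distance at least $sq^{k-1}+\rho$, with at most $t$ nonlinear coordinates. Its gain is at least that of $(A,F)$.
\end{proposition}
\begin{proof}
Delete $A$ from $\mathcal S_s$ and append $F$. The distance follows from \eqref{eq:exp}, and the gain from \eqref{eq:shift}. Taking $k$ independent forms among the remaining ones as new message coordinates puts the code in systematic form. \qed
\end{proof}

For the converse we shorten on a repeated coordinate, as in the usual geometric proof of the Griesmer bound, for as long as this is possible.

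\begin{theorem}\label{thm:red}
Let $\gamma\ge1$. Then $\Gamma_q(t)\ge\gamma$ if and only if there is an expansion over $\FF_q$ of length at most $t$ and gain at least $\gamma$.
\end{theorem}
\begin{proof}
Sufficiency is Proposition~\ref{prop:build}, with $s$ large.

For necessity, consider maps $x\mapsto(L(x),F(x))$ from $\FF_q^k$ to $\FF_q^n$, $k\ge1$, with the following properties: $L$ is a list of linear forms, $F$ has $t'\le t$ coordinates, distinct messages are sent to distance at least $d$, and $g_q(k,d)-n\ge\gamma$. By hypothesis such a map exists, and we take one with $n$ minimal. Then no form of $L$ is zero. Also $k\ge2$, because $n\ge d=g_q(1,d)$.

Put $s=\lceil d/q^{k-1}\rceil-1$. Suppose that $s+1$ forms of $L$ are proportional. We restrict the map to their common kernel and delete them. This lowers both $n$ and $g_q(k,d)$ by $s+1$, against minimality.

Hence $L$ is contained in $\mathcal S_s$ up to scalars. Let $A$ be its complement and let $\rho=d-sq^{k-1}\ge1$. Then \eqref{eq:exp} holds and $n=s\theta_k-a+t'$. By \eqref{eq:shift}, the gain of $(A,F)$ is $g_q(k,d)-n$. \qed
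\end{proof}

\begin{lemma}\label{lem:basic}
If an expansion has gain $\gamma\ge1$, then $a<t$, $\rho\le t-k+1$ and
$$\gamma+2\le k\le t-1 .$$
\end{lemma}
\begin{proof}
We use Plotkin's averaging. For independent uniform $x,y$, each $F_i$ differs with probability at most $1-1/q$, and each $A_j$ with probability exactly $1-1/q$. So \eqref{eq:exp} gives $(t-a)(1-1/q)\ge\rho(1-q^{-k})$, that is, $t-a\ge\sum_{i=0}^{k-1}\rho/q^i$. Therefore $a<t$ and
$$1\le\gamma\le\sum_{i=1}^{k-1}\left(\lceil \rho/q^i\rceil-\rho/q^i\right).$$
Each term is less than $1$, so $\gamma\le k-2$.

The Singleton bound for the image of $F$ gives $\rho\le t-k+1$. If $k=t$, then $\rho=1$ and $F$ is bijective. By \eqref{eq:exp}, $A\circ F^{-1}$ takes equal values at adjacent vectors, so it is constant. Then $a=0$ and $\gamma=0$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:ops}
\begin{enumerate}
\item An expansion with $\rho\le q$ can be replaced by a simple one with the same dimension, length and gain.
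\item The direct sum of two simple expansions is a simple expansion, and dimensions, lengths and gains add. In particular, the length and dimension of a simple expansion can both be raised by one without changing its gain.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\rho\le q$, then $g_q(k,\rho)=k+\rho-1$, and it suffices to add any $\rho-1$ nonzero forms to $A$. In a direct sum, two distinct messages differ in at least one summand, so \eqref{eq:exp} holds with $\rho=1$. For the last claim, add the expansion with $k=t=1$, $a=0$ and $F$ the identity. \qed
\end{proof}

Over large fields we will use Shannon entropy, with logarithms to base $q$. Given a random message $X$, we regard $A_j=A_j(X)$ and $F_S=(F_i(X))_{i\in S}$ as random variables. Thus $H(F_i)\le1$, and $H(F_{[t]})=H(X)$ since $F$ is injective. We say that $S\subseteq[t]$ \emph{determines} $j\in[a]$ if $H(A_j\mid F_S)=0$.

\begin{lemma}\label{lem:entropy}
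Let $(A,F)$ be an expansion with $a<t$, and let $\eps=t2^t/\log_2q$. There is a random message $X$ such that:
\begin{enumerate}
\item $H(\Lambda(X))\ge r-\eps$ for every linear map $\Lambda$ of rank $r$ on $\FF_q^k$;
\item for every nonempty $W\subseteq[t]$, the set $[t]\setminus W$ determines all but at most $|W|-1$ of the indices $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each nonempty $W$, choose a base point in every fibre of $x\mapsto(F_i(x))_{i\notin W}$. Let $x_W$ be the base point of the fibre of $x$, and put $T_W(x)=\{j:A_j(x)\neq A_j(x_W)\}$. By \eqref{eq:exp}, $|T_W(x)|\le|W|-1$.

The family $(T_W(x))_W$ takes at most $2^{t2^t}=q^{\eps}$ values. So it equals a fixed family $(T_W)_W$ on a set of at least $q^{k-\eps}$ messages. Let $X$ be uniform on this set. Every value of $\Lambda(X)$ has probability at most $q^{\eps-r}$, which proves the first claim. If $j\notin T_W$, then $A_j(X)=A_j(X_W)$ is a function of $F_{[t]\setminus W}$, which proves the second. \qed
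\end{proof}

\section{Numbers of nonlinear coordinates for which the Griesmer bound holds}\label{sec:holds}

\subsection{The case $t\le3$}

\begin{theorem}\label{thm:three}
An $(n,q^k,d)_q$-systematic code with at most $t$ nonlinear coordinates satisfies
$$n\ge g_q(k,d)-\max(0,t-3).$$
In particular, the Griesmer bound holds if $t\le3$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, if an expansion of length at most $t$ has positive gain, then this gain is at most $t-3$. Now apply Theorem~\ref{thm:red}. \qed
\end{proof}

\subsection{The case $t=4$, with $q$ a large non-square}

We need two lemmas on simple expansions with $k=3$, $t=4$ and $a=2$.

\begin{lemma}\label{lem:square}
If $A_1$ and $A_2$ are proportional in such an expansion, then $q$ is a square.
\end{lemma}
\begin{proof}
For $u\in\FF_q$ let $C_u=F(A_1^{-1}(u))$. These sets have size $q^2$ and mutual distance at least $3$. Let $\pi_S$ be the projection on a pair $S\subset[4]$, and let $\bar S$ be the complementary pair. The sets $\pi_SC_u$ are disjoint, so
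$$\sum_u\left(|\pi_SC_u|+|\pi_{\bar S}C_u|\right)\le 2q^2 .$$
On the other hand $|\pi_SC_u|\,|\pi_{\bar S}C_u|\ge q^2$, so each of the $q$ summands is at least $2q$. Equality holds everywhere. Thus $|\pi_SC_u|=q$ and $C_u=\pi_SC_u\times\pi_{\bar S}C_u$ for all $S$ and $u$.

Let $m_i$ be the number of symbols occurring in coordinate $i$ of $C_0$. Any two coordinates $i\ne i'$ are separated by some splitting $S,\bar S$, so $m_im_{i'}=|\pi_{\{i,i'\}}C_0|=q$. From $m_1m_2=m_1m_3=m_2m_3=q$ we get $q=m_1^2$. \qed
\end{proof}

\begin{lemma}\label{lem:indep}
If $q>2^{2304}$, then $A_1$ and $A_2$ cannot be independent in such an expansion.
\end{lemma}
\begin{proof}
Suppose that they are, and take $X$ from Lemma~\ref{lem:entropy}, where now $\eps<1/36$. Every pair in $[4]$ determines one of the two indices, and every triple determines both. Put $z_i=H(F_i\mid F_{[4]\setminus\{i\}})$ and $\zeta=\min_i z_i$. Since conditioning does not increase entropy, $z_i\le H(F_i\mid A_j)$ for all $i,j$, and
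\begin{equation}\label{eq:z}
\sum_i z_i\le\sum_iH(F_i\mid A_1,A_2,F_{[i-1]})=H(X\mid A_1,A_2)\le1 .
\end{equation}
In particular $\zeta\le1/4$.

Fix $l\in[4]$. Two of the three pairs inside $[4]\setminus\{l\}$ determine the same $j$. If $i$ is their common element, submodularity gives
$$H(F_{[4]\setminus\{l\}})+H(F_i,A_j)\le 2+2 .$$
We have $H(F_{[4]\setminus\{l\}})\ge3-\eps-z_l$ and $H(A_j)\ge1-\eps$. Hence
$$z_i\le H(F_i\mid A_j)\le z_l+2\eps,\qquad i\ne l.$$
We apply this to an $l$ with $z_l=\zeta$, and then again with the resulting $i$ in place of $l$. After renumbering, we find $j,j'$ such that
$$z_1\le H(F_1\mid A_j)\le\zeta+4\eps,\qquad z_2\le H(F_2\mid A_{j'})\le\zeta+4\eps .$$

If $j\ne j'$, then $\{3,4\}$ determines one of them, say $j$. It follows that
$$3-\eps\le z_2+H(F_1,F_3,F_4)\le 2+2(\zeta+4\eps)\le 5/2+8\eps,$$
which is false.

If $j=j'$, then $3-\eps-z_4\le H(A_j,F_1,F_2,F_3)\le2+2(\zeta+4\eps)$. So $z_4\ge1-2\zeta-9\eps$, and the same holds for $z_3$. Then $\sum_iz_i\ge2-2\zeta-18\eps>1$, against \eqref{eq:z}. \qed
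\end{proof}

\begin{theorem}\label{thm:four}
If $q>2^{2304}$ is not a square, then every systematic code over $\FF_q$ with at most four nonlinear coordinates satisfies the Griesmer bound.
\end{theorem}
\begin{proof}
Otherwise Theorem~\ref{thm:red} and Lemma~\ref{lem:basic} give an expansion with $t=4$, $k=3$, $\rho\le2$ and gain $1$. By Lemma~\ref{lem:ops} we may take it simple, so that $a=2$. This contradicts Lemmas~\ref{lem:square} and~\ref{lem:indep}. \qed
\end{proof}

We have made no effort to lower the constant.

\subsection{The case $t\le6$, $q=2$}

For $C\subseteq\FF_2^t$, let $B(C)$ be the set of vectors within distance $1$ of $C$. Order $\FF_2^t$ by weight, and order vectors of equal weight lexicographically by their supports. Harper's theorem \cite{Har} states that, for given $|C|$, the initial segment minimises $|B(C)|$.

For $t=6$, the initial segment of size $8$ ends with the support $\{1,2\}$. That of size $16$ ends with the nine pairs meeting $\{1,2\}$. Therefore
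\begin{equation}\label{eq:harper}
|C|=8\ \Rightarrow\ |B(C)|\ge22+4=26,\qquad |C|=16\ \Rightarrow\ |B(C)|\ge22+16=38 .
\end{equation}

\begin{theorem}\label{thm:six}
Every binary systematic code with at most six nonlinear coordinates satisfies the Griesmer bound.
\end{theorem}
\begin{proof}
Otherwise there is a binary expansion with $t\le6$ and positive gain. We have $N_2(8,d)\ge g_2(3,d)$ for all $d$ \cite[Proposition 30]{GMS}, so $k\ge4$ by Lemma~\ref{lem:basic} and Proposition~\ref{prop:build}. The sphere packing bound for the image of $F$ then gives $\rho\le2$.

By Lemma~\ref{lem:ops} we may assume that the expansion is simple and that $t=6$. After deleting forms from $A$, we may assume that its gain is $1$. As $k\le t-1$, the pair $(k,a)$ is $(4,3)$ or $(5,2)$.

Let $(k,a)=(4,3)$. Append to $F$ the coordinate $\sum_iF_i+\sum_jA_j$. Now $\dd(F(x),F(y))-\dd(A(x),A(y))$ is even and positive for $x\ne y$. Let $U$ and $V$ be the $16\times7$ and $16\times3$ matrices with entries $(-1)^{F_i(x)}$ and $(-1)^{A_j(x)}$. Then
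$$UU^{T}-VV^{T}=4(I-E),$$
where $E$ is symmetric, has zero diagonal and has nonnegative integer entries.

The columns of $V$ sum to zero. Evaluating both sides at the all-one vector, we see that the entries of $E$ sum to at most $16$. So $E_{xy}\ne0$ for at most $8$ unordered pairs. Discarding one message from each such pair leaves at least $8$ messages on which $E$ vanishes. The corresponding principal submatrix of $UU^T$ is positive definite, which is impossible since $U$ has $7$ columns.

Let $(k,a)=(5,2)$, and put $C_u=F(A^{-1}(u))$ for $u\in\FF_2^2$. If $A_1=A_2$, then $C_{00}$ and $C_{11}$ have size $16$ and distance at least $3$. So $B(C_{00})$ and $B(C_{11})$ are disjoint, and \eqref{eq:harper} gives $76\le64$.

If $A_1\ne A_2$, the four sets $C_u$ have size $8$ and mutual distance at least $2$. By \eqref{eq:harper}, each set $B(C_u)\setminus C_u$ contains at least $18$ of the $32$ vectors outside the image of $F$. Among any three labels $u$ two are complementary, and their sets $C_u$ are at distance at least $3$. So no vector is counted more than twice, and we get $72\le64$. \qed
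\end{proof}

\section{A version of the Griesmer bound for $t$ nonlinear coordinates}\label{sec:weak}

In this section we improve Theorem~\ref{thm:three} over large fields. We fix a simple expansion with $a<t$, take $X$ from Lemma~\ref{lem:entropy}, and put
$$c=t-a,\qquad R=t-H(X).$$
The second part of that lemma says that
\begin{equation}\label{eq:many}
\text{every $S\subsetneq[t]$ determines at least $|S|-c+1$ indices.}
\end{equation}
We will show that a suitable set of almost $t/R$ coordinates determines very few indices. This forces $cR$ to be about $t$ or more.

Fix $\eta>0$. We call $i\notin U$ \emph{pivotal} for $U\subseteq[t]$ if there is an index $j$ such that $H(A_j\mid F_U)\ge\eta$ and $U\cup\{i\}$ determines $j$.

\begin{lemma}\label{lem:pivot}
At most $2R/\eta$ coordinates are pivotal for a given $U$.
\end{lemma}
\begin{proof}
For each pivotal $i$ choose an index $j(i)$ as in the definition. Then
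$$H(F_i\mid F_U,A_{j(i)})=H(F_i\mid F_U)-H(A_{j(i)}\mid F_U)\le1-\eta .$$
Reveal the coordinates of $F$ in any order that begins with $U$. Call a pivotal $i$ \emph{late} if the coordinates revealed before it determine $j(i)$. A late coordinate contributes at most $1-\eta$ to the chain rule for $H(X)=t-R$. So at most $R/\eta$ coordinates are late.

Let $\Pi_1$ contain one pivotal coordinate for each value taken by $j(\cdot)$, and let $\Pi_2$ contain the other pivotal coordinates. If $\Pi_1$ is revealed before $\Pi_2$, all of $\Pi_2$ is late. Hence $|\Pi_2|\le R/\eta$.

Next, reveal everything outside $\Pi_1$ first. Suppose the set $W\subseteq\Pi_1$ of unrevealed coordinates is nonempty. The indices $j(i)$, $i\in W$, are distinct, so by Lemma~\ref{lem:entropy} one of them is determined by $[t]\setminus W$. Reveal the corresponding $i$ and repeat. In this order all of $\Pi_1$ is late. Hence $|\Pi_1|\le R/\eta$. \qed
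\end{proof}

\begin{lemma}\label{lem:weights}
There are numbers $\alpha_i,\beta_{ij}\ge0$, with $\sum_i\alpha_i=R$ and $\sum_i\beta_{ij}\le1$ for every $j$, such that for all $S$ and $j$
$$H(A_j)-H(A_j\mid F_S)\le\sum_{i\in S}(\alpha_i+\beta_{ij}).$$
\end{lemma}
\begin{proof}
Put $\alpha_i=1-H(F_i\mid F_{[i-1]})$ and $\beta_{ij}=H(F_i\mid F_{[i-1]})-H(F_i\mid F_{[i-1]},A_j)$. By the chain rule their sums over $i$ are $R$ and $H(A_j)$. The left-hand side of the claim equals
$$H(F_S)-H(F_S\mid A_j)\le|S|-\sum_{i\in S}H(F_i\mid F_{[i-1]},A_j),$$
and the last expression is the right-hand side. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $t\ge1$ and $\log_2q\ge t^22^t$. An $(n,q^k,d)_q$-systematic code with at most $t$ nonlinear coordinates satisfies
$$n\ge g_q(k,d)-t+2\sqrt t-15\,t^{3/8}.$$
\end{theorem}
\begin{proof}
Suppose not. By Theorem~\ref{thm:red} there is an expansion of length at most $t$ and gain greater than $t-2\sqrt t+15t^{3/8}>0$. Its margin is at most $t\le q$. By Lemma~\ref{lem:ops} we may take it simple and of length exactly $t$. From now on $k$ denotes its dimension.

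Put $\eta=t^{-1/8}$, so that $\eps\le\eta$ and $R\le t-k+\eta$. The gain is $k-c$, hence
$$0<c+t-k<2\sqrt t-15\,t^{3/8}.$$
In particular $\eta<1/7$. Let $m=c+\lceil5\eta^{-3}\rceil$. Then $m+R\le2\sqrt t-8t^{3/8}=2\sqrt t\,(1-4\eta)$, and therefore
$$mR\le(1-4\eta)t,\qquad m\le2\sqrt t\le t/2 .$$

Choose a uniformly random $m$-subset $S$ of $[t]$. Let $P$ be the set of $i\in S$ which are pivotal for $S\setminus\{i\}$, and put
$$\alpha(S)=\sum_{i\in S}\alpha_i,\qquad Z_j=\sum_{i\in S}\ \sum_{i'\in S\setminus\{i\}}\beta_{ij}\beta_{i'j},\qquad Z=\sum_{j=1}^aZ_j .$$
By Lemmas~\ref{lem:pivot} and~\ref{lem:weights},
$$\EE\,\alpha(S)\le1-4\eta,\qquad \EE|P|\le m\,\frac{2R/\eta}{t-m+1}\le\frac4\eta,\qquad \EE Z\le a\,\frac{m^2}{t^2}\le4 .$$
We apply Markov's inequality twice. The event $\alpha(S)>1-3\eta$ has probability at most $1-\eta$. Since $4/\eta+4/\eta^2<5/\eta^2$, the event $|P|+Z/\eta^2\ge5\eta^{-3}$ has probability less than $\eta$. So we can fix $S$ with
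\begin{equation}\label{eq:goodS}
\alpha(S)\le1-3\eta,\qquad |P|+Z/\eta^2<5\eta^{-3}\le m-c .
\end{equation}

Let $j$ be determined by $S\setminus P$. Then $H(A_j\mid F_{S\setminus\{i\}})<\eta$ for every $i\in S$. Indeed, for $i\in P$ this entropy is zero, and for $i\notin P$ the inequality holds because $i$ is not pivotal. Lemma~\ref{lem:weights} now gives, for every $i\in S$,
$$\sum_{i'\in S\setminus\{i\}}\beta_{i'j}\ge(1-\eps)-\eta-\alpha(S)\ge\eta .$$
Consequently $Z_j\ge\eta\sum_{i\in S}\beta_{ij}\ge\eta^2$.

So $S\setminus P$ determines at most $Z/\eta^2$ indices. By \eqref{eq:goodS} this is less than $|S\setminus P|-c$, which contradicts \eqref{eq:many}. \qed
\end{proof}

\section{Counterexamples with few nonlinear coordinates}\label{sec:counter}

In most of our examples, $A$ depends on only one or two message symbols. The map $F$ has to protect these symbols well, while it merely has to record the others. Such maps are known as unequal error protection codes \cite{MW}.

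\begin{lemma}\label{lem:clouds}
Let $A$ be a list of nonzero linear forms in $x_1,\ldots,x_r$, where $r\le k$, such that $\dd(A(x),A(y))\le\delta$ for all $x,y$. Suppose that $\FF_q^t$ contains $q^r$ sets of size at least $q^{k-r}$ at mutual distance greater than $\delta$. Then there is a simple expansion $(A,F)$ of dimension $k$ and length $t$.
\end{lemma}
\begin{proof}
Let $(x_1,\ldots,x_r)$ select one of the sets, and let $(x_{r+1},\ldots,x_k)$ select $F(x)$ inside it, both injectively. \qed
\end{proof}

We obtain the sets by splitting the symbols of a code over a smaller alphabet $\Omega$. A \emph{weighting} is a map $w$ from $\Omega$ to the positive integers with $\sum_\omega w(\omega)\le q$. The \emph{volume} of a word $b\in\Omega^t$ is $\prod_iw(b_i)$. Choose disjoint sets $Y_\omega\subseteq\FF_q$ of sizes $w(\omega)$, and associate with $b$ the box $Y_{b_1}\times\cdots\times Y_{b_t}$. The size of this box is the volume of $b$. The boxes of $b$ and $b'$ are at distance $\dd(b,b')$.

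\begin{corollary}\label{cor:boxes}
Let $1\le c\le t$. Suppose that $\Omega^t$ contains $q$ words at mutual distance at least $t-c+1$, all of volume at least $q^{k-1}$ for some weighting. Then there is a simple expansion over $\FF_q$ of dimension $k$, length $t$ and gain $k-c$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:clouds} to the boxes, with $A$ made of $t-c$ copies of $x_1$. \qed
\end{proof}

We recall that an $[t,c,t-c+1]_Q$ Reed--Solomon code exists whenever $Q$ is a prime power and $c\le t\le Q+1$ \cite{MS}. We also use Nagura's theorem \cite{Nag}: for $y\ge25$ there is a prime between $y$ and $6y/5$.

\subsection{The case $q\ge9$}

\begin{theorem}\label{thm:large}
Let $q\ge9$. Put $t=4$ if $q$ is a square, and $t=5$ otherwise. Then there is a simple expansion over $\FF_q$ of dimension $3$, length $t$ and gain $1$.
\end{theorem}
\begin{proof}
We use Corollary~\ref{cor:boxes} with $c=2$ and $k=3$. If $q=Q^2$, take a $[4,2,3]_Q$-code and the constant weight $Q$. Its $q$ words have volume $q^2$.

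Otherwise let $Q$ be the least prime power not smaller than $y=\sqrt q$, and take a $[5,2,4]_Q$-code. We need $q$ of its words with volume at least $q^2$.

If $q>64$, then $Q\le5y/4$, by Nagura's theorem and the list $8$, $9$, $11$, $13$, $16$, $17$, $19$, $23$, $25$. The constant weight $\lfloor q/Q\rfloor>4y/5-1\ge2y/3$ gives volume at least $(2y/3)^5\ge y^4$.

The remaining values of $q$ are covered by the following table.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}l@{\qquad}l@{\qquad}r}
\toprule
$q$ & $Q$ & words used & weights & volume $\ge$\\
\midrule
$11$ & $4$ & nonzero & $w(0)=2$, otherwise $3$ & $162$\\
$13$ & $4$ & all & $3$ & $243$\\
$17,19$ & $5$ & nonconstant & $4,4,3,3,3$ & $432$\\
$23$ & $5$ & all & $4$ & $1024$\\
$27$ & $7$ & nonzero & $w(0)=3$, otherwise $4$ & $768$\\
$29,31,32$ & $7$ & all & $4$ & $1024$\\
$37,41,43,47$ & $7$ & all & $5$ & $3125$\\
$53,59,61$ & $8$ & all & $6$ & $7776$\\
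\bottomrule
\end{tabular}
\end{center}
Here a nonzero word has at most one zero entry. For $Q=5$ we use the code of affine functions on $\FF_5$, whose $20$ nonconstant words contain every symbol once. \qed
\end{proof}

\begin{example}
Let $q=9$ and identify $\FF_9$ with $\FF_3^2$. Encode $x_1$ as a word $(b_1,\ldots,b_4)$ of the ternary $[4,2,3]$-code, and write $(x_2,x_3)$ as four ternary digits $y_1,\ldots,y_4$. In the double simplex code of dimension $3$, replace the two copies of $x_1$ by the four symbols $(b_i,y_i)$.

Two messages with different $x_1$ lose $2$ in distance and recover at least $3$. Two distinct messages with the same $x_1$ lose nothing and get at least $1$ more. The resulting code has length $184$ and distance at least $163$, while $g_9(3,163)=185$.
\end{example}

\subsection{The case $q\le8$}

\begin{proposition}\label{prop:small}
For every $q\le8$ there is a simple expansion over $\FF_q$ of length at most $7$ and gain $1$.
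\end{proposition}
\begin{proof}
For $q=4,5,7,8$ we use Corollary~\ref{cor:boxes} with $\Omega=\FF_2$ and $k=c+1$.
\begin{itemize}
\item For $q=4$ take the $[6,2,4]_2$-code, $c=3$ and $w=2$. The volume is $4^3$.
\item For $q=5$ and $q=7$ take the nonzero words of the $[7,3,4]_2$-code, $c=4$, $w(1)=(q+1)/2$ and $w(0)=(q-1)/2$. The volumes are $648\ge5^4$ and $6912\ge7^4$.
\item For $q=8$ take all the words of the $[7,3,4]_2$-code, $c=4$ and $w=4$. The volume is $4^7\ge8^4$.
\end{itemize}

For $q=3$ and $u\in\FF_3$, let $C_u$ consist of the words in $\{u,u+1\}^7$ with at most two entries equal to $u+1$. Then $|C_u|=29\ge3^3$. A word of $C_u$ and a word of $C_{u+1}$ can agree only in the symbol $u+1$, so their distance is at least $5$. Apply Lemma~\ref{lem:clouds} with $k=4$ and four copies of $x_1$.

For $q=2$ we use the Paley--Hadamard code \cite{MS} formed by zero and the cyclic shifts of $11011100010$. All its distances equal $6$. Every $x\in\FF_2^3$ occurs in the first three positions of some word $p(x)$. Encode $(x,z)\in\FF_2^3\times\FF_2$ by the seven nonzero linear forms in $x$, followed by $z$ and by $p(x)+(z,\ldots,z)$.

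Two messages with different $x$ are at distance $4+6$ or $4+1+5$. Two distinct messages with the same $x$ are at distance $12$. The first eleven coordinates are distinct nonzero linear forms in $(x,z)$. Let $A$ consist of the other four nonzero forms. All fifteen forms together give distance $8$, so the last eight coordinates satisfy \eqref{eq:exp} with $\rho=2$. Deleting one of them leaves a simple expansion with gain $4+4-7=1$. \qed
\end{proof}

\begin{corollary}\label{cor:tau}
For every $q$ we have $4\le\tau_q\le7$, and $\tau_q\le5$ if $q\ge9$. Moreover,
$$\tau_q=\begin{cases}7&\text{if }q=2,\\ 4&\text{if $q\ge9$ is a square},\\ 5&\text{if $q>2^{2304}$ is not a square.}\end{cases}$$
\end{corollary}
\begin{proof}
The lower bounds are Theorems~\ref{thm:three}, \ref{thm:four} and~\ref{thm:six}. The upper bounds follow from Theorem~\ref{thm:large} and Proposition~\ref{prop:small}, through Theorem~\ref{thm:red}. \qed
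\end{proof}

\subsection{Counterexamples with large gain}

\begin{theorem}\label{thm:gain}
Let $t\ge3$. For every $q$,
$$\lfloor t/7\rfloor\le\Gamma_q(t)\le t-3 .$$
For every $q$ sufficiently large with respect to $t$,
$$t-2\sqrt t-1\le\Gamma_q(t)\le t-2\sqrt t+15\,t^{3/8}.$$
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:three} and~\ref{thm:upper}. For the first lower bound, take direct sums of the expansions in Theorem~\ref{thm:large} or Proposition~\ref{prop:small}.

For the second, let $c=\lceil\sqrt t\,\rceil$ and $k=t-\lfloor t/c\rfloor$. Let $Q$ be the least power of $2$ not smaller than $q^{1/c}$. For large $q$ there is a $[t,c,t-c+1]_Q$-code, and it has at least $q$ words. With the constant weight $\lfloor q/Q\rfloor\ge q^{1-1/c}/4$, their volume is at least $4^{-t}q^{t-t/c}$. This exceeds $q^{k-1}$ for large $q$, because $k-1<t-t/c$. Corollary~\ref{cor:boxes} gives the gain $k-c\ge t-2\sqrt t-1$. \qed
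\end{proof}

If $t=c^2$ and $q=Q^c$ with $Q\ge t-1$, the weight $Q^{c-1}$ gives volume exactly $q^{t-c}$, and so the gain $(\sqrt t-1)^2$. We expect that this cannot be improved.

\begin{conjecture}
For every $t\ge1$ and all sufficiently large $q$, $\Gamma_q(t)\le(\sqrt t-1)^2$.
\end{conjecture}

Theorem~\ref{thm:three} confirms it for $t\le4$.

\subsection{Counterexamples with the smallest possible distance}

The codes obtained from Theorem~\ref{thm:large} use two or three copies of the simplex code, because their list $A$ has repetitions. With more nonlinear coordinates, one copy is enough.

\begin{theorem}\label{thm:first}
Let $q\ge360$ and $3\le k\le2+q/(20\log_2q)$. Then
$$N_q(q^k,q^{k-1}+1)=S_q(k,q^{k-1}+1)=\theta_k+2=g_q(k,q^{k-1}+1)-(k-2).$$
\end{theorem}
\begin{proof}
By Nagura's theorem there is a prime $Q$ with $3q/2\le Q\le9q/5$. Choose pairwise independent linear forms $\ell_1,\ldots,\ell_{q+3}$ on $\FF_Q^2$. Let $\Omega$ be the set of the $(Q+1)/2$ squares of $\FF_Q$, and put
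$$b(v)=\left(\ell_1(v)^2,\ldots,\ell_{q+3}(v)^2\right)\in\Omega^{q+3},\qquad v\in\FF_Q^2 .$$
The words $b(v)$ and $b(v')$ agree at $i$ only if $\ell_i(v-v')=0$ or $\ell_i(v+v')=0$. So their distance is at least $q+1$ when $v'\ne\pm v$.

Let $e=q-(Q+1)/2$, so that $q/5-1\le2e\le Q-1$. Give weight $2$ to $e$ nonzero squares and weight $1$ to the other elements of $\Omega$. The weights sum to $q$. The volume of $b(v)$ is $2^{Y}$, where $Y$ is the number of its entries of weight $2$.

For uniform $v$, the variable $Y$ is a sum of pairwise independent indicators. Its mean is
$$\mu=(q+3)\,\frac{2e}{Q}\ge\frac59\left(\frac q5-1\right)\ge\frac q{10},$$
and its variance is at most $\mu$. By Chebyshev's inequality, $Y<\mu/2$ has probability at most $4/\mu\le1/9$. So at least $8Q^2/9\ge2q^2$ vectors $v$ give volume at least $2^{q/20}\ge q^{k-2}$. Keeping one from each pair $\pm v$, we get $q^2$ boxes of size at least $q^{k-2}$ at mutual distance greater than $q$.

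Let $A$ consist of $q+1$ pairwise independent forms in $x_1,x_2$. Lemma~\ref{lem:clouds} applies with $r=2$, $\delta=q$ and $t=q+3$. Since $k\ge3$, the forms of $\mathcal S_1$ outside $A$ have rank $k$. Proposition~\ref{prop:build} with $s=1$ yields a systematic code of length $\theta_k+2$ and distance at least $q^{k-1}+1$.

By the Plotkin bound, every $(n,q^k,d)_q$-code has $n\ge d\,\theta_k/q^{k-1}$. Hence $d=q^{k-1}+i$ with $i\ge1$ implies $n>\theta_k+i$. So our code has distance exactly $q^{k-1}+1$, and no code with this size and distance is shorter. The last equality in the statement is \eqref{eq:shift}. \qed
\end{proof}

\begin{corollary}\label{cor:first}
Let $q\ge360$. The smallest $d$ for which some $(n,q^k,d)_q$-code violates the Griesmer bound is $q^2+1$. The same is true for systematic codes.
\end{corollary}
\begin{proof}
No such code has $d\le q^2$, by \cite[Corollary 5.3]{Ald}. The value $k=3$ is allowed in Theorem~\ref{thm:first}, and it gives a systematic $(q^2+q+3,q^3,q^2+1)_q$-code with gain $1$. \qed
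\end{proof}

\section{Conclusions}

We have measured how far a systematic code is from being linear by counting its nonlinear coordinates. By Corollary~\ref{cor:tau}, the least number of them needed to violate the Griesmer bound is
\begin{enumerate}
\item seven, for $q=2$;
\item four, for squares $q\ge9$;
\item five, for all sufficiently large non-squares $q$;
\item between four and seven, for every $q$.
\end{enumerate}
By Theorem~\ref{thm:gain}, the largest gain with $t$ nonlinear coordinates grows linearly in $t$ over every field. It is $t-2\sqrt t+O(t^{3/8})$ when $q$ is large with respect to $t$. By Corollary~\ref{cor:first}, the bound first fails at distance $q^2+1$ when $q\ge360$.

We have not determined $\tau_q$ for $q=3,4,5,7,8$, nor for the non-squares between $11$ and $2^{2304}$, where it is $4$ or $5$. Our argument also leaves open whether $q^2+1$ is the first distance of failure for $3\le q<360$.

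\end{document}
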